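\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ls}{{l_\star}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Multilevel PMCMC Error Bound for Partially Observed McKean--Vlasov SDEs}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ning and Wu bounded the mean square error of a multilevel particle Markov chain Monte Carlo (PMCMC) estimator for McKean--Vlasov equations with law-dependent drift and diffusion. Their proof rests on an imported estimate for four coupled processes, in which the time step $\Delta$ and the particle number $N$ vary together. We give a short, self-contained proof that varies one parameter at a time. Halving the step changes an expectation by $O(\Delta)$ for every $N$, and duplicating the particles changes it by $O(1/N)$ for every $\Delta$. The mixed error is therefore of order $\min(\Delta,1/N)\le\sqrt{\Delta/N}$. Both estimates come from one bound on the first two derivatives of the value function of the Euler scheme. The proof needs neither ellipticity nor reversibility. It also gives a sharper inequality, which lowers the cost of mean square error $O(\varepsilon^2)$ from $O(\varepsilon^{-6})$ to $O(\varepsilon^{-4}\log^2\varepsilon)$ for the same algorithm.

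\bigskip
\noindent\textbf{Keywords}: Bayesian estimation, Gaussian interpolation, Multilevel Monte Carlo, Propagation of chaos, Weak error.
\end{abstract}

\section{Introduction}
Section~\ref{sec:background} describes the theorem and its existing proof, Section~\ref{sec:contrib} explains the simplification, and Section~\ref{sec:org} gives the plan of the paper.

\subsection{Background and Motivation}\label{sec:background}
The coefficients of a McKean--Vlasov stochastic differential equation (MVSDE) depend on the law of its solution. Bayesian inference from noisy observations of such a process involves three approximations: an Euler scheme with step $\Delta_l$, a system of $N$ particles in place of the law \citep{sznitman}, and a PMCMC sampler \citep{andrieu}. The multilevel method \citep{giles} was combined with PMCMC for ordinary diffusions by \citet{jklz}. \citet{jw} treated MVSDEs with law-dependent drift, and \citet{nw} allowed a law-dependent diffusion coefficient as well. Theorem~4.1 of the latter paper, a bound on the mean square error (MSE), is our subject.

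Since each level has its own particle number $N_l$, the multilevel sum does not telescope. Level $l$ leaves a mixed difference in $(\Delta_l,N_l)$, which must be shown to be $O(\sqrt{\Delta_l/N_l})$. \citet{nw}, following \citet{jw}, couple four Euler processes: fine and coarse, with empirical and with exact laws. They control the double difference by Lemmas~A.5 and~A.7 of \citet{aj}. A six-term identity for four ratios carries this estimate to the posterior, and is used twice more for the MCMC error. For the discretization bias they invoke standard weak error analysis and Lemma~A.12 of \citet{aj}.

Two questions arise.
\begin{itemize}
\item Can the joint analysis of the time step and the particle number be avoided?
\item Can the bias be bounded directly, with only the two derivatives that the theorem assumes?
\end{itemize}
The weak error results we know of do not settle them. \citet{bj} and \citet{fs} obtain a total weak error $O(\Delta+1/N)$ when second derivatives are Lipschitz. Such a bound gives only $\Delta_l+1/N_l$ at level $l$, and the sum over levels does not tend to zero. The main theorems of \citet{aj} assume infinitely smooth coefficients and convolution kernels.

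\subsection{Our Contributions}\label{sec:contrib}
We answer both questions affirmatively. Let $\mathsf m(l,N)$ be the posterior expectation of a test function at level $l$ with $N$ particles. We prove that, for every multiple $N'$ of $N$,
\begin{equation}\label{eq:two}
|\mathsf m(l,N)-\mathsf m(l-1,N)|\le C\Delta_l,
\qquad
|\mathsf m(l,N)-\mathsf m(l,N')|\le C/N .
\end{equation}
The four terms of a mixed difference can be paired in either direction, so it is at most $C\min(\Delta_l,1/N)$. This removes the four-process estimate and the Euler scheme with exact laws. It also removes the six-term identity from the bias analysis, because single differences pass to ratios by Lipschitz continuity. Summing the first inequality over $l>L$ gives the discretization bias, so no further weak error theorem is needed. One two-term identity then gives both the variance and the bias of the MCMC increments.

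The second inequality in \eqref{eq:two} has a simple reason. A system of $N$ particles \emph{is} a system of $N'$ particles whose Brownian motions coincide in $N$ equal groups. Making them independent alters fewer than $N'^2/N$ off-diagonal covariances, and each is paired with a second derivative of size $N'^{-2}$. For the first inequality, we pair the difference of two consecutive schemes with the gradient of the value function. The third derivative that would normally appear is replaced by the bounded quadratic variation of the Hessian along the scheme.

Most of the tools are classical. Lemma~\ref{lem:strong} is the coupling argument of \citet{sznitman}. Telescoping with a value function goes back to \citet{tt}. Lemma~\ref{lem:value} is an Euler version of the derivative bounds of \citet{hht}, who obtain the rate $1/N$ in continuous time from three variations of the particle system. Lemma~\ref{lem:N} uses Gaussian interpolation \citep{slepian}, and can be viewed as a finite-dimensional counterpart of the master equation argument of \citet{cst}. Lemma~\ref{lem:h} follows the duality approach of \citet{ckl}, who work with three derivatives. Its second step is a discrete energy estimate for the second-order adjoint equation of \citet{peng}, in the spirit of the $L^2$-regularity theorem of \citet{zhang}. Our contribution is the reduction to \eqref{eq:two}, together with its proof under two derivatives.

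None of these results is assumed. Beyond the well-posedness of the model and the invariant laws of the samplers, we use only textbook tools: the Burkholder--Davis--Gundy and Gronwall inequalities, Taylor's formula, and Gaussian integration by parts.

\subsection{Organization of the Paper}\label{sec:org}
Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the estimator of \citet{nw}. Section~\ref{sec:theory} states the theorem and its consequence for the cost, and Section~\ref{sec:conclusion} concludes. The assumptions and all proofs are in the Supplementary Materials, which follow the references.

\section{Model Formulation}\label{sec:model}
We describe the posterior in Section~\ref{sec:po} and its approximation in Section~\ref{sec:disc}.

\subsection{Partially Observed McKean--Vlasov SDEs}\label{sec:po}
Let $\theta\in\Theta\subseteq\R^{d_\theta}$ have prior $\nu$. We are given coefficients $a_\theta:\R^{d+1}\to\R^d$ and $b_\theta:\R^{d+1}\to\R^{d\times d}$, and kernels $\zeta_{1,\theta},\zeta_{2,\theta}:\R^{2d}\to\R$. We place drift and diffusion in one $d\times(1+d)$ matrix,
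\[
\sigma_\theta(x,\mu)=\Big(a_\theta\big(x,\textstyle\int\zeta_{1,\theta}(x,z)\mu(dz)\big),\
b_\theta\big(x,\int\zeta_{2,\theta}(x,z)\mu(dz)\big)\Big),
\]
and write $\bW_t=(t,W_t)$ whenever $W$ is a standard $d$-dimensional Brownian motion. The MVSDE is
\begin{equation}\label{eq:sde}
dX_t=\sigma_\theta(X_t,\mu_{t,\theta})\,d\bW_t,\qquad X_0=x_0,\qquad \mu_{t,\theta}=\operatorname{Law}(X_t).
\end{equation}
Under the assumptions below its coefficients are Lipschitz, so it has a unique strong solution. Data $y_1,\dots,y_T$, observed at integer times, have likelihood $G(\theta,x_{1:T})=\prod_{k=1}^Tg_\theta(x_k,y_k)$. The posterior expectation of $\varphi:\Theta\times\R^{dT}\to\R$ is
\begin{equation}\label{eq:post}
\pi(\varphi)=\frac{\int\E_\theta[(\varphi G)(\theta,X_{1:T})]\,\nu(d\theta)}{\int\E_\theta[G(\theta,X_{1:T})]\,\nu(d\theta)} .
\end{equation}

\subsection{Time Discretization and Particle Approximation}\label{sec:disc}
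For $l\ge0$, put $\Delta_l=2^{-l}$ and $\lfloor s\rfloor_l=\Delta_l\lfloor s/\Delta_l\rfloor$. Take independent Brownian motions $W^0,W^1,\dots$, and define for $0\le i\le N$
\begin{equation}\label{eq:euler}
X^{l,N,i}_t=x_0+\int_0^t\sigma_\theta\big(X^{l,N,i}_{\lfloor s\rfloor_l},\mu^{l,N}_{\lfloor s\rfloor_l}\big)\,d\bW^i_s,
\qquad
\mu^{l,N}_t=\frac1N\sum_{j=1}^N\delta_{X^{l,N,j}_t}.
\end{equation}
Particles $1,\dots,N$ approximate the law. Particle $0$ is the latent signal, which uses this approximation without contributing to it. Set $Z^{l,N}=X^{l,N,0}_{1:T}$. The approximate posterior $\overline\pi^{l,N}$ is given by \eqref{eq:post} with $Z^{l,N}$ in place of $X_{1:T}$.

\section{Methodology}\label{sec:method}
We leave the algorithms of \citet{nw} unchanged. Both are particle marginal Metropolis--Hastings samplers, whose invariant laws have the marginals stated below by the construction of \citet{andrieu}. We use only these marginals and the mixing assumption (A3).

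\subsection{Single-level PMCMC Algorithm}
At the base level $\ls$, the chain targets $\overline\pi^{\ls,N_\ls}$. The average of $\varphi$ over its states $0,\dots,K_\ls$ is denoted by $\overline\pi^{\ls,N_\ls,K_\ls}(\varphi)$.

\subsection{Multilevel PMCMC Algorithm}
For $z,\tilde z\in\R^{dT}$, let $H(\theta,z,\tilde z)=\prod_{k=1}^T\frac12\{g_\theta(z_k,y_k)+g_\theta(\tilde z_k,y_k)\}$. Draw $\theta$ from $\nu$, and drive $Z^{l,N}$ and $Z^{l-1,N}$ by the same Brownian motions, as in \eqref{eq:euler}. Let $\check\pi^{l,N}$ be the law of $(\theta,Z^{l,N},Z^{l-1,N})$, reweighted by $H$ and normalized. Define the $\R^2$-valued functions
\[
F=\frac{(\varphi G,\,G)(\theta,z)}{H(\theta,z,\tilde z)},\qquad
\widetilde F=\frac{(\varphi G,\,G)(\theta,\tilde z)}{H(\theta,z,\tilde z)} .
\]
The weight $H$ cancels on integration, so
\begin{equation}\label{eq:change}
\frac{\check\pi^{l,N}(F_1)}{\check\pi^{l,N}(F_2)}=\overline\pi^{l,N}(\varphi),\qquad
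\frac{\check\pi^{l,N}(\widetilde F_1)}{\check\pi^{l,N}(\widetilde F_2)}=\overline\pi^{l-1,N}(\varphi).
\end{equation}
For each $\ls<l\le L$, an independent chain targets $\check\pi^{l,N_l}$. Let $U^l$ and $\widetilde U^l$ be the averages of $F$ and $\widetilde F$ over its states $0,\dots,K_l$. The multilevel estimator is
\begin{equation}\label{eq:est}
\widehat\pi(\varphi)=\overline\pi^{\ls,N_\ls,K_\ls}(\varphi)+\sum_{l=\ls+1}^L\bigg(\frac{U^l_1}{U^l_2}-\frac{\widetilde U^l_1}{\widetilde U^l_2}\bigg).
\end{equation}

\section{Theoretical Results}\label{sec:theory}
Assumptions (A1)--(A3), listed in Section~\ref{app:ass}, are those of \citet{nw} with ellipticity and reversibility deleted. Constants $C$ may depend on $d$, $T$, the test function and the bounds in these assumptions. They never depend on $\theta$, the levels, the particle numbers or the iteration counts.

\subsection{Main Results}
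\begin{theorem}[MSE of the Multilevel PMCMC Estimator]\label{thm:main}
Assume (A1)--(A3) and let $\varphi\in\mathcal C_b^2(\Theta\times\R^{dT})$. There is $C<\infty$ such that, for all $0\le\ls<L$ and all positive integers $N_\ls,\dots,N_L,K_\ls,\dots,K_L$,
\begin{multline}\label{eq:sharp}
\E\big[(\widehat\pi(\varphi)-\pi(\varphi))^2\big]\le C\Bigg\{\frac1{K_\ls+1}+\sum_{l=\ls+1}^L\frac{\Delta_l}{K_l+1}\\
+\frac1{N_\ls^2}+\bigg(\sum_{l=\ls+1}^L\min\Big(\Delta_l,\frac1{N_l}\Big)\bigg)^2+\Delta_L^2\Bigg\}.
\end{multline}
If all the $N_l$ are equal, the sum of minima may be omitted. For every configuration, \eqref{eq:sharp} implies the bound of \citet[Theorem~4.1]{nw}:
\begin{multline}\label{eq:orig}
\E\big[(\widehat\pi(\varphi)-\pi(\varphi))^2\big]\le C\Bigg\{\frac1{K_\ls+1}+\sum_{l=\ls+1}^L\frac{\Delta_l}{K_l+1}
+\sum_{\substack{l,q=\ls+1\\ l\ne q}}^L\frac{\sqrt{\Delta_l\Delta_q}}{(K_l+1)(K_q+1)}\\
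+\frac1{N_\ls}+\bigg(\sum_{l=\ls+1}^L\sqrt{\frac{\Delta_l}{N_l}}\bigg)^2+\Delta_L^2\Bigg\}.
\end{multline}
\end{theorem}

Section~\ref{app:main} contains the proof. To read off the cost, fix $T$, $\ls$ and the number of filtering particles, so that an iteration at level $l$ costs $O(\Delta_l^{-1}N_l^2)$. For small $\varepsilon>0$, choose
\[
L=\lceil\log_2(1/\varepsilon)\rceil,\qquad N_l=\lceil\varepsilon^{-1}\rceil,\qquad K_l=\lceil\varepsilon^{-2}L\Delta_l\rceil .
\]
Then the MSE is $O(\varepsilon^2)$ at cost $O(\varepsilon^{-4}\log^2\varepsilon)$, compared with $O(\varepsilon^{-6})$ in \citet{jw} and \citet{nw}. In the filtering setting, \citet[Section~3.4]{aj} anticipated that better weak error bounds for the particle system would help to reduce the cost.

\section{Conclusion}\label{sec:conclusion}
The MSE bound does not require a joint analysis of the time step and the particle number. It follows from two first-order weak estimates, each uniform in the other parameter, and two bounded derivatives suffice for both. As in the original theorem, the horizon $T$ is fixed, the coefficients are bounded, the likelihood is bounded below, and the chains start in stationarity.

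\begin{thebibliography}{99}\small
\bibitem[Andrieu et~al.(2010)]{andrieu} Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B} 72, 269--342.

\bibitem[Awadelkarim and Jasra(2024)]{aj} Awadelkarim, E. and Jasra, A. (2024). Multilevel particle filters for partially observed McKean--Vlasov stochastic differential equations. arXiv:2404.15606.

\bibitem[Bencheikh and Jourdain(2018)]{bj} Bencheikh, O. and Jourdain, B. (2018). Bias behaviour and antithetic sampling in mean-field particle approximations of SDEs nonlinear in the sense of McKean. arXiv:1809.06838.

\bibitem[Chassagneux et~al.(2019)]{cst} Chassagneux, J.-F., Szpruch, L. and Tse, A. (2019). Weak quantitative propagation of chaos via differential calculus on the space of measures. arXiv:1901.02556.

\bibitem[Cl\'ement et~al.(2006)]{ckl} Cl\'ement, E., Kohatsu-Higa, A. and Lamberton, D. (2006). A duality approach for the weak approximation of stochastic differential equations. \emph{Ann. Appl. Probab.} 16, 1124--1154.

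\bibitem[Frikha and Song(2025)]{fs} Frikha, N. and Song, X. (2025). On the convergence of the Euler--Maruyama scheme for McKean--Vlasov SDEs. arXiv:2503.22226.

\bibitem[Giles(2008)]{giles} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 607--617.

\bibitem[Haji-Ali et~al.(2025)]{hht} Haji-Ali, A.-L., Hoel, H. and Tempone, R. (2025). Weak convergence analysis in the particle limit of the McKean--Vlasov equation using stochastic flows of particle systems. \emph{IMA J. Appl. Math.}, doi:10.1093/imamat/hxaf015. See also arXiv:2101.00886.

\bibitem[Jasra et~al.(2018)]{jklz} Jasra, A., Kamatani, K., Law, K. and Zhou, Y. (2018). Bayesian static parameter estimation for partially observed diffusions via multilevel Monte Carlo. \emph{SIAM J. Sci. Comput.} 40, A887--A902.

\bibitem[Jasra and Wu(2025)]{jw} Jasra, A. and Wu, A. (2025). Bayesian parameter estimation for partially observed McKean--Vlasov diffusions using multilevel Markov chain Monte Carlo. arXiv:2504.15588.

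\bibitem[Ning and Wu(2026)]{nw} Ning, N. and Wu, A. (2026). Bayesian inference for partially observed McKean--Vlasov SDEs with full distribution dependence. arXiv:2601.12515.

\bibitem[Peng(1990)]{peng} Peng, S. (1990). A general stochastic maximum principle for optimal control problems. \emph{SIAM J. Control Optim.} 28, 966--979.

\bibitem[Slepian(1962)]{slepian} Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.

\bibitem[Sznitman(1991)]{sznitman} Sznitman, A.-S. (1991). Topics in propagation of chaos. In \emph{Lecture Notes in Math.} 1464, 165--251. Springer.

\bibitem[Talay and Tubaro(1990)]{tt} Talay, D. and Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stoch. Anal. Appl.} 8, 483--509.

\bibitem[Zhang(2004)]{zhang} Zhang, J. (2004). A numerical scheme for BSDEs. \emph{Ann. Appl. Probab.} 14, 459--488.
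\end{thebibliography}

\clearpage
\appendix
\renewcommand{\thesection}{S}
\section{Supplementary Materials}

\subsection{Regularity Assumptions}\label{app:ass}
We write $\mathcal C_b^2$ for the bounded functions with bounded continuous derivatives of orders one and two. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, the Euclidean inner product of matrices is $A:B$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. As in \citet{nw}, every chain starts from its invariant law.
\begin{itemize}
\item[(\textbf{A1})] The functions $a_\theta,b_\theta$ on $\R^{d+1}$ and $\zeta_{1,\theta},\zeta_{2,\theta}$ on $\R^{2d}$ are in $\mathcal C_b^2$, with bounds uniform in $\theta$.
\item[(\textbf{A2})] Each function $(\theta,x)\mapsto g_\theta(x,y_k)$ is in $\mathcal C_b^2$ and has a positive infimum.
\item[(\textbf{A3})] There is $\alpha>0$ such that each of the PMCMC kernels $R$ satisfies $R(v,\cdot)\ge\alpha\lambda_R$ for all states $v$, for some probability measure $\lambda_R$.
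\end{itemize}
Condition (A3) is the uniform one-step minorization of \citet{nw}. As in their proof, one constant serves for all levels and the particle numbers used at those levels.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
There are three steps, and the lemmas they use are proved in Section~\ref{app:tech}. Unless indicated otherwise, sums over $l$ run from $\ls+1$ to $L$. Put $\mathsf m(l,N)=\overline\pi^{l,N}(\varphi)$ and
\[
\beta=\mathsf m(\ls,N_\ls)+\sum_l\{\mathsf m(l,N_l)-\mathsf m(l-1,N_l)\}.
\]

\noindent\textbf{Step 1: One Parameter at a Time.}
Apply Lemmas~\ref{lem:h} and~\ref{lem:N} to $f=(\varphi G)(\theta,\cdot)$ and to $f=G(\theta,\cdot)$, and integrate over $\theta$. Since $\varphi G$ is bounded and $G$ is bounded below, the estimates pass to the ratio \eqref{eq:post}. This proves \eqref{eq:two}. In the same way, Lemma~\ref{lem:strong} gives $\limsup_{l\to\infty}|\mathsf m(l,N)-\pi(\varphi)|\le CN^{-1/2}$. Summing the first inequality of \eqref{eq:two} over $l>L$, we obtain
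\begin{equation}\label{eq:limit}
|\mathsf m(L,N)-\pi(\varphi)|\le C(\Delta_L+N^{-1/2}).
\end{equation}

\noindent\textbf{Step 2: The Bias.}
Let $N'$ be a common multiple of $N_\ls,\dots,N_L$. Then
\[
\beta-\mathsf m(L,N')=\mathsf m(\ls,N_\ls)-\mathsf m(\ls,N')+\sum_l\mathcal D_l,
\]
where $\mathcal D_l=\mathsf m(l,N_l)-\mathsf m(l-1,N_l)-\mathsf m(l,N')+\mathsf m(l-1,N')$. By \eqref{eq:two}, pairing terms with the same particle number gives $|\mathcal D_l|\le C\Delta_l$, and pairing terms with the same level gives $|\mathcal D_l|\le C/N_l$. Let $N'\to\infty$ and use \eqref{eq:limit}:
\begin{equation}\label{eq:bias}
|\beta-\pi(\varphi)|\le C\Big\{N_\ls^{-1}+\sum_l\min(\Delta_l,N_l^{-1})+\Delta_L\Big\}.
\end{equation}
If all the $N_l$ are equal, then $\beta=\mathsf m(L,N_\ls)$, and \eqref{eq:two} and \eqref{eq:limit} give \eqref{eq:bias} without the sum.

\noindent\textbf{Step 3: The MCMC Error.}
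Write $\widehat\pi(\varphi)-\beta=\mathcal E_\ls+\sum_l\mathcal E_l$, subtracting from each term of \eqref{eq:est} the corresponding term of $\beta$. Put $S=\sum_l\Delta_l/(K_l+1)$. Lemma~\ref{lem:mcmc} and the independence of the levels give $\E\mathcal E_\ls^2\le C/(K_\ls+1)$ and
\[
\E\Big(\sum_l\mathcal E_l\Big)^2=\sum_l\Var\mathcal E_l+\Big(\sum_l\E\mathcal E_l\Big)^2
\le CS+C\Big(\sum_l\frac{\sqrt{\Delta_l}}{K_l+1}\Big)^2\le CS .
\]
For the last inequality, bound $\sqrt{\Delta_l}/(K_l+1)$ by $\sqrt{\Delta_l}$ if $\Delta_l\le S$ and by $S/\sqrt{\Delta_l}$ otherwise. Each of the two geometric sums is at most $C\sqrt S$.

Together with \eqref{eq:bias}, this proves \eqref{eq:sharp}. Finally, \eqref{eq:orig} follows from $N^{-2}\le N^{-1}$ and $\min(\Delta,1/N)\le\sqrt{\Delta/N}$.
\end{proof}

\subsection{Technical Proofs}\label{app:tech}
In Lemmas~\ref{lem:gronwall}--\ref{lem:h} we assume (A1), fix $\theta$ and drop it from the notation. We also fix $f\in\mathcal C_b^2(\R^{dT})$. Constants depend on $f$ only through its $\mathcal C_b^2$ bounds.

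To make $Z^{l,N}$ a terminal value, replace particle $0$ by $T$ copies of itself, all driven by $W^0$, and stop the $t$-th copy at time $t$. A configuration is then $x=(x^0,\dots,x^N)$, with $x^0=(x^{0,1},\dots,x^{0,T})\in\R^{dT}$. Let $\mu_x$ be the empirical measure of $x^1,\dots,x^N$. Put $\sigma^m(x)=\sigma(x^m,\mu_x)$ for $m\ge1$. At time $s$, let $\sigma^0(x)$ be the stack of the $T$ matrices $\mathbf 1_{\{s<t\}}\sigma(x^{0,t},\mu_x)$. The indicators are constant within each Euler step, so we suppress $s$. Then $X=X^{l,N}$ satisfies
\begin{equation}\label{eq:system}
dX^m_s=\sigma^m(X_{\lfloor s\rfloor_l})\,d\bW^m_s\quad(0\le m\le N),\qquad X^0_T=Z^{l,N}.
\end{equation}
We write $b^m$ for the last $d$ columns of $\sigma^m$.

The indices $i,j,m,n,r$ range over $0,\dots,N$, and $\partial_i$ is the derivative in $x^i$. Introduce the weights
\[
w_0=1,\qquad w_i=1/N\ \ (i\ge1),\qquad c_{mi}=\delta_{mi}+w_i,\qquad w_{ij}=w_iw_j+\delta_{ij}w_i .
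\]
They satisfy $\sum_iw_i=2$, $\sum_ic_{mi}=3$ and $\sum_jw_{ij}=3w_i$. By (A1) and the chain rule,
\begin{equation}\label{eq:coef}
|\sigma^m|\le C,\qquad|\partial_i\sigma^m|\le Cc_{mi},\qquad|\partial_{ij}\sigma^m|\le C(c_{mi}c_{mj}+w_{ij}).
\end{equation}
In particular, the last two bounds, summed over $i$ and over $(i,j)$ respectively, are at most $C$.

\begin{lem}\label{lem:gronwall}
Let $p\in\{2,4\}$, and let $\epsilon_0,\dots,\epsilon_N\ge0$ be not all zero. On $[t_0,T]$, let $dV^m_s=\xi^m_s\,d\bW^m_s$, with $\xi^m$ progressively measurable and bounded in $L^p$. Suppose that
\[
|V^m_{t_0}|\le C\epsilon_m,\qquad\|\xi^m_s\|_p\le C\epsilon_m+C\sum_nc_{mn}\sup_{t\le s}\|V^n_t\|_p .
\]
Then $\sup_t\|V^m_t\|_p\le C\hat\epsilon_m$, where $\hat\epsilon_m=\epsilon_m+\sum_nw_n\epsilon_n$.
\end{lem}
\begin{proof}
Let $\phi(s)=\max_m\sup_{t\le s}\|V^m_t\|_p/\hat\epsilon_m$, which is finite. Since $\sum_nc_{mn}\hat\epsilon_n\le4\hat\epsilon_m$, we have $\|\xi^m_s\|_p\le C\hat\epsilon_m(1+\phi(s))$. The Burkholder--Davis--Gundy and Minkowski inequalities give $\phi(t)^2\le C+C\int_{t_0}^t\phi(s)^2ds$, and Gronwall's inequality finishes the proof.
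\end{proof}

\begin{lem}\label{lem:strong}
For all $l\ge1$, $N$, $m$ and $t\le T$, we have $\|X^{l,N,m}_t-X^{l-1,N,m}_t\|_2\le C\sqrt{\Delta_l}$. If $Z$ is the solution of \eqref{eq:sde} driven by $W^0$, read at times $1,\dots,T$, then $\|Z^{l,N}-Z\|_2\le C(\sqrt{\Delta_l}+N^{-1/2})$.
\end{lem}
\begin{proof}
Since $\sigma$ is bounded, every particle moves by $O(\sqrt{\Delta_l})$ in $L^2$ over a time $2\Delta_l$. By \eqref{eq:coef}, Lemma~\ref{lem:gronwall} therefore applies to $X^{l,N}-X^{l-1,N}$ with $\epsilon_m=\sqrt{\Delta_l}$.

Next, let $\overline X^m$ solve \eqref{eq:sde} with noise $W^m$, and replace $\overline X^0$ by its $T$ stopped copies. Given $\overline X^m$, the variables $\overline X^j_s$ with $j\notin\{0,m\}$ are independent with law $\mu_s$. As the kernels are bounded, the integrand of $\overline X^m$ differs from $\sigma^m(\overline X_s)$ by $O(N^{-1/2})$ in $L^2$. So Lemma~\ref{lem:gronwall} applies to $X^{l,N}-\overline X$ with $\epsilon_m=\sqrt{\Delta_l}+N^{-1/2}$.
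\end{proof}

For the scheme \eqref{eq:system} with step $h$, the \emph{value function} $u_k(x)$ is the expectation of $f(X^0_T)$ when the scheme starts from $x$ at time $kh$.

\begin{lem}\label{lem:value}
The function $u_k$ is in $\mathcal C_b^2$, with $|\partial_iu_k|\le Cw_i$ and $|\partial_{ij}u_k|\le Cw_{ij}$.
\end{lem}
\begin{proof}
The scheme is a finite composition of $\mathcal C^2$ maps of $x$. Its first two derivatives are bounded, uniformly in $x$, by polynomials in the norms of the Brownian increments. We may thus differentiate \eqref{eq:system}, and differentiate under the expectation.

The process $\partial_iX^m$ starts at $\delta_{mi}I$ and has integrand $\sum_n\partial_n\sigma^m\,\partial_iX^n$, evaluated at the preceding grid time. Lemma~\ref{lem:gronwall} with $\epsilon_m=\delta_{mi}$ gives $\|\partial_iX^m_t\|_4\le Cc_{mi}$.

The process $\partial_{ij}X^m$ starts at $0$ and has integrand
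\[
\sum_n\partial_n\sigma^m\,\partial_{ij}X^n+\sum_{n,r}\partial_{nr}\sigma^m[\partial_iX^n,\partial_jX^r].
\]
Expanding the weights shows that $\sum_nc_{mn}c_{ni}\le4c_{mi}$ and $\sum_{n,r}w_{nr}c_{ni}c_{rj}\le13w_{ij}$. By \eqref{eq:coef} and H\"older's inequality, the second sum in the integrand has $L^2$ norm at most $C\epsilon_m$, where now $\epsilon_m=c_{mi}c_{mj}+w_{ij}$. Here $\hat\epsilon_0\le2\sum_mw_m\epsilon_m\le12w_{ij}$, so Lemma~\ref{lem:gronwall} gives $\|\partial_{ij}X^0_T\|_2\le Cw_{ij}$. Since $c_{0i}\le2w_i$, the chain rule for $f(X^0_T)$ gives both bounds.
\end{proof}

\begin{lem}\label{lem:N}
If $N$ divides $N'$, then $|\E f(Z^{l,N})-\E f(Z^{l,N'})|\le C/N$ for every $l\ge0$.
\end{lem}
\begin{proof}
Let $u_k$ be the value function with $N'$ particles and step $h=\Delta_l$. Split $\{1,\dots,N'\}$ into $N$ groups of equal size. Run the $N'$-particle scheme with one Brownian motion per group, keeping $W^0$ for particle $0$, and let $\widehat X_k$ be its state at time $kh$. Particles in the same group coincide at all times, so this is the $N$-particle scheme with each of its particles $1,\dots,N$ repeated. Hence
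\[
\E f(Z^{l,N})-\E f(Z^{l,N'})=\sum_{k<T/h}\E\big[u_{k+1}(\widehat X_{k+1})-u_k(\widehat X_k)\big].
\]
Given $\widehat X_k=x$, the $k$-th term is $\E u_{k+1}(y+\hat\xi)-\E u_{k+1}(y+\xi)$. Here $y$ is $x$ advanced by the drift, and $\hat\xi,\xi$ are the centered Gaussian increments with shared and with independent noises. Their covariances $\widehat\Sigma,\Sigma$ differ only in the blocks $(i,j)$ with $i\ne j$ in one group, where the difference is $hb^i(x)b^j(x)^\top$.

Take $\hat\xi$ and $\xi$ independent and put $\xi_s=\sqrt s\,\hat\xi+\sqrt{1-s}\,\xi$. Gaussian integration by parts gives, for $0<s<1$,
\[
\frac d{ds}\E u_{k+1}(y+\xi_s)=\frac12\,(\widehat\Sigma-\Sigma):\E\nabla^2u_{k+1}(y+\xi_s).
\]
Fewer than $N'^2/N$ blocks contribute, and on each of them $|\partial_{ij}u_{k+1}|\le C/N'^2$ by Lemma~\ref{lem:value}. Each of the $T/h$ terms is therefore at most $Ch/N$ in absolute value.
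\end{proof}

\begin{lem}\label{lem:h}
For every $l\ge1$ and $N$, we have $|\E f(Z^{l,N})-\E f(Z^{l-1,N})|\le C\Delta_l$.
\end{lem}
\begin{proof}
Put $h=\Delta_{l-1}$. Let $X_k$ and $X'_k$ be the coarse and the fine scheme at time $kh$. Let $(\mathcal F_t)$ be the Brownian filtration and $\E_k=\E[\,\cdot\mid\mathcal F_{kh}]$. With $u_k$ the value function of the coarse scheme, set
\[
e_k=X'_k-X_k,\qquad p_k=\nabla u_k(X_k),\qquad P_k=\nabla^2u_k(X_k).
\]
By Lemmas~\ref{lem:strong} and~\ref{lem:value}, their blocks satisfy $\|e^i_k\|_2\le C\sqrt h$, $|p^i_k|\le Cw_i$ and $|P^{ij}_k|\le Cw_{ij}$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E f(Z^{l,N})-\E f(Z^{l-1,N})=\E[p_{T/h}\cdot e_{T/h}]+O(h).
\end{equation}
As $e_0=0$, it remains to sum the increments of $\E[p_k\cdot e_k]$. We do so in three steps.

\noindent\textbf{Step 1: Backward Recursions.}
Fix $k<T/h$. Let $\eta^m$ be the increment of $\bW^m$ over $[kh,(k+1)h]$, and $\tilde\eta^m$ its increment over the second half of that interval. Define the matrix
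\[
q^m=\big(p^m_{k+1},\ P^{mm}_{k+1}b^m(X_k)\big),\qquad|q^m|\le Cw_m .
\]
During this interval $W^m$ enters $X_{k+1}$ only in block $m$, linearly and with coefficient $b^m(X_k)$. So for $t$ in the interval and any square integrable $\mathcal F_t$-measurable matrix $\kappa$, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E_k\big[p^m_{k+1}\cdot\kappa(\bW^m_{(k+1)h}-\bW^m_t)\big]=\big((k+1)h-t\big)\,\E_k[q^m:\kappa].
\end{equation}
The Euler step $\Psi(x)=(x^m+\sigma^m(x)\eta^m)_m$ has Jacobian $I+A$ at $X_k$, where $A^{mi}=\partial_i\sigma^m(X_k)\eta^m$. Differentiate $u_k(x)=\E u_{k+1}(\Psi(x))$ once and twice, using \eqref{eq:ibp} with $t=kh$ for the term that contains $\nabla^2\Psi$:
\begin{align}
p_k&=\E_k[(I+A)^\top p_{k+1}],\label{eq:p}\\
P_k&=\E_k[(I+A)^\top P_{k+1}(I+A)]+h\sum_m\E_k[q^m]:\nabla^2\sigma^m(X_k).\label{eq:P}
\end{align}
In the last term, the contraction is over the matrix entries of $\sigma^m$.

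\noindent\textbf{Step 2: Quadratic Variation of the Hessian.}
Put $\overline P=\E_kP_{k+1}$ and $v_k=\sum_{i,j}\|P^{ij}_{k+1}-\overline P^{ij}\|_2$. We claim that
\begin{equation}\label{eq:energy}
\sum_{k<T/h}v_k^2\le C .
\end{equation}
By \eqref{eq:coef}, $\sum_i\|A^{mi}\|_2\le C\sqrt h$ and $\sum_i|\E_kA^{mi}|\le Ch$. Expand \eqref{eq:P}, and measure each term $B$ of $P_k-\overline P$ by $\sum_{i,j}\E|B^{ij}|$. The term
\[
\E_k[P_{k+1}A]=\E_k[(P_{k+1}-\overline P)A]+\overline P\,\E_kA
\]
and its transpose contribute at most $C(\sqrt h\,v_k+h)$. The term $\E_k[A^\top P_{k+1}A]$ and the last term of \eqref{eq:P} contribute at most $Ch$. Thus
\begin{equation}\label{eq:drift}
\sum_{i,j}\E|P^{ij}_k-\overline P^{ij}|\le C(\sqrt h\,v_k+h).
\end{equation}
Let $J_k=\sum_{i,j}\E|P^{ij}_k|^2/w_{ij}$, so that $0\le J_k\le C$. Since $\sum_{i,j}w_{ij}=6$, the Cauchy--Schwarz inequality gives
\[
\frac{v_k^2}6\le\sum_{i,j}\frac{\E|P^{ij}_{k+1}|^2-\E|\overline P^{ij}|^2}{w_{ij}}
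=J_{k+1}-J_k+\sum_{i,j}\frac{\E\big[|P^{ij}_k|^2-|\overline P^{ij}|^2\big]}{w_{ij}} .
\]
Because $|P^{ij}_k|+|\overline P^{ij}|\le Cw_{ij}$, \eqref{eq:drift} bounds the last sum by $C(\sqrt h\,v_k+h)\le v_k^2/12+Ch$. Hence $v_k^2\le12(J_{k+1}-J_k)+Ch$, and summing over $k$ proves \eqref{eq:energy}.

\noindent\textbf{Step 3: Summing the Increments.}
Subtracting one coarse step from two fine steps gives
\[
e^m_{k+1}=\big((I+A)e_k\big)^m+\rho^m\eta^m+\kappa^m\tilde\eta^m,
\]
where
\[
\rho^m=\sigma^m(X'_k)-\sigma^m(X_k)-\sum_i\partial_i\sigma^m(X_k)e^i_k,\qquad
\kappa^m=\sigma^m(X'_{k+1/2})-\sigma^m(X'_k).
\]
Given $\mathcal F_{kh}$, each block of $X'_{k+1/2}-X'_k$ has mean $O(h)$ and second moment $O(h)$. Taylor's formula, \eqref{eq:coef} and the bound on $e_k$ therefore give
\[
\E|\rho^m|\le Ch,\qquad|\E_k\kappa^m|\le Ch,\qquad\|\kappa^m\|_2\le C\sqrt h .
\]
By \eqref{eq:p} and \eqref{eq:ibp},
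\[
\E[p_{k+1}\cdot e_{k+1}]-\E[p_k\cdot e_k]
=h\sum_m\E\Big[q^m:\big(\rho^m+\tfrac12\E_k\kappa^m\big)+\tfrac12(q^m-\E_kq^m):\kappa^m\Big].
\]
Lemma~\ref{lem:value} gives
\[
\|p^m_{k+1}-\E_kp^m_{k+1}\|_2\le\|\partial_mu_{k+1}(X_{k+1})-\partial_mu_{k+1}(X_k)\|_2\le Cw_m\sqrt h,
\]
so $\sum_m\|q^m-\E_kq^m\|_2\le C(\sqrt h+v_k)$. The increment is thus at most $Ch(h+\sqrt h\,v_k)\le Ch(h+v_k^2)$ in absolute value. By \eqref{eq:energy} the increments sum to $O(h)$, and \eqref{eq:taylor} completes the proof.
\end{proof}

\begin{lem}\label{lem:mcmc}
Under (A1)--(A3), the errors in Step~3 of Section~\ref{app:main} satisfy $\E\mathcal E_\ls^2\le C/(K_\ls+1)$ and, for $l>\ls$,
\[
\E\mathcal E_l^2\le\frac{C\Delta_l}{K_l+1},\qquad|\E\mathcal E_l|\le\frac{C\sqrt{\Delta_l}}{K_l+1}.
\]
\end{lem}
\begin{proof}
We first treat plain averages and then ratios.

\noindent\textbf{Step 1: Ergodic Averages.}
Let $(V_k)$ be one of the stationary chains, $R$ its kernel, and $\psi$ a bounded function. By (A3) and Jensen's inequality, $\Var(\psi(V_1)\mid V_0)\ge\alpha(\lambda_R(\psi)-R\psi(V_0))^2$. The law of total variance then gives $\Var\psi\ge(1+\alpha)\Var R\psi$ under the invariant law. Hence $|\operatorname{Cov}(\psi(V_0),\psi(V_k))|\le(1+\alpha)^{-k/2}\Var\psi$, and
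\begin{equation}\label{eq:erg}
\Var\bigg(\frac1{K+1}\sum_{k=0}^K\psi(V_k)\bigg)\le\frac{C\Var\psi}{K+1}.
\end{equation}
Taking $\psi=\varphi$ settles the base level.

\noindent\textbf{Step 2: Differences of Ratios.}
Fix $l>\ls$, and drop it from $U^l$, $\widetilde U^l$ and $K_l$. We have
\[
\frac{U_1}{U_2}-\frac{\widetilde U_1}{\widetilde U_2}=\Gamma\cdot D,\qquad
D=U-\widetilde U,\qquad
\Gamma=\Gamma(U,\widetilde U)=\bigg(\frac1{U_2},-\frac{\widetilde U_1}{U_2\widetilde U_2}\bigg).
\]
Put $\gamma=\Gamma(\E U,\E\widetilde U)$. By stationarity and \eqref{eq:change}, the target of this difference is $\gamma\cdot\E D$. Therefore
\begin{equation}\label{eq:ratio}
\begin{aligned}
\mathcal E_l&=\Gamma\cdot(D-\E D)+(\Gamma-\gamma)\cdot\E D,\\
\E\mathcal E_l&=\E[(\Gamma-\gamma)\cdot(D-\E D)]+(\E\Gamma-\gamma)\cdot\E D .
\end{aligned}
\end{equation}
By (A2), $H$ lies between two positive constants and $|F-\widetilde F|\le C|z-\tilde z|$. Lemma~\ref{lem:strong} thus gives $\check\pi^{l,N_l}(|F-\widetilde F|^2)\le C\Delta_l$, and with \eqref{eq:erg},
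\[
|\E D|\le C\sqrt{\Delta_l},\qquad\|D-\E D\|_2\le C\sqrt{\Delta_l/(K+1)} .
\]
The pair $(U,\widetilde U)$ lies in a fixed compact convex set $([-C,C]\times[1/C,C])^2$, on which $\Gamma$ is smooth. Its coordinates have variance $O(1/(K+1))$ by \eqref{eq:erg}. In Taylor's formula at its mean the linear term is centered, so
\[
|\Gamma|\le C,\qquad\|\Gamma-\gamma\|_2\le C/\sqrt{K+1},\qquad|\E\Gamma-\gamma|\le C/(K+1).
\]
Substituting the last two displays into \eqref{eq:ratio} proves both bounds.
\end{proof}

\end{document}
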